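# A SHARP TANGENTIAL CONE THRESHOLD FOR THE NUMBER OF DERIVATIVE EVALUATIONS IN DETERMINISTIC METHODS FOR NONLINEAR ILL-POSED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplified iterations for nonlinear ill-posed problems save work by freezing the Fréchet derivative. We determine how often the derivative must be renewed under the classical tangential cone condition with constant $\eta\in(0,1)$. We count the derivative evaluations that a deterministic algorithm needs, in the worst case, to satisfy the discrepancy principle at noise level $\delta$. The Hilbert spaces are infinite-dimensional, any finite budget of forward evaluations is allowed, the initial error is small and the discrepancy parameter is large. The answer changes abruptly at $\eta=1/\sqrt2$. Under a Hölder source condition of order $0<\nu\le1/2$ with a small source element, it is $\log\log(1/\delta)/\log(1+2\nu)+O(1)$ below the threshold. At the threshold it has the same order with a strictly larger constant, and above it the order is $\log(1/\delta)$. We also find the three regimes without a source condition. Below the threshold the minimum is attained by a simplified homotopy perturbation iteration with a rarely renewed derivative.

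**MSC.** 65J15, 65J20, 65Y20, 47J06.

**Keywords.** Nonlinear ill-posed operator equations, Frozen derivative, Tangential cone condition, Homotopy perturbation method, Lower complexity bounds.

## 1. INTRODUCTION

Many inverse problems take the form

$$F(x)=y, \tag{1}$$

where $F$ is a nonlinear operator between real Hilbert spaces $X$ and $Y$. The solution $x^\dagger$ need not depend continuously on $y$, and one only knows data $y^\delta$ with

$$\|y^\delta-y\|\le\delta. \tag{2}$$

Let $\mathcal B_\rho$ be the closed ball of radius $\rho$ about the origin. After a translation and a dilation, the initial guess is $x_0=0$ and $F$ is considered on $\mathcal B_1$. Since the work of Hanke, Neubauer and Scherzer [10], the standard hypothesis for iterative regularization has been the tangential cone condition

$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\eta\|F(x')-F(x)\|,\qquad x,x'\in\mathcal B_1. \tag{3}$$

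An iteration is usually stopped by the discrepancy principle, that is, as soon as

$$\|F(x)-y^\delta\|\le\tau\delta. \tag{4}$$

Rates are derived from the source condition

$$x^\dagger=(B^*B)^\nu w,\qquad B=F'(x^\dagger),\qquad \|w\|\le\varepsilon,\qquad 0\le\nu\le\tfrac12. \tag{5}$$

For $\nu=0$ this only says that $\|x^\dagger\|\le\varepsilon$.

The homotopy perturbation iteration of order $N$ (see [3], [4], [6]) is

$$x_{n+1}=x_n-\sum_{j=0}^{N-1}(I-T_n^*T_n)^jT_n^*(F(x_n)-y^\delta),\qquad T_n=F'(x_n). \tag{6}$$

It needs a new derivative in every step. Dixit [6] proposed to take $N=2$ and to replace every $T_n$ by $F'(x_0)$. Landweber and Gauss–Newton methods have been simplified in the same way [13], [14], [16]. The analysis of these methods uses hypotheses that tie $F$ to the single operator $F'(x_0)$. In [6] the hypothesis is

$$\|F(x')-F(x)-F'(x_0)(x'-x)\|\le\eta\|F(x')-F(x)\|. \tag{7}$$

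In [6, Section 4] it is treated as an instance of (3), but it does not follow from (3); see Example 11 below. The question behind all simplified methods therefore remains: *how many derivatives are needed if only (3) is known?*

Newton-type methods need $O(\log(1/\delta))$ of them when the nonlinearity is small enough [9], [12], [15]. Renewing the derivative only occasionally goes back to Shamanskii [19], and is used for inverse scattering in [11]. In smooth optimization there are complexity results for reused Hessians [7], [23] and lower bounds for Gauss–Newton methods [21]. Under (3) alone we know of no published bound below the order $\log(1/\delta)$, and of no lower bound.

To make the question precise, let $X$ and $Y$ be separable and infinite-dimensional. Call $(F,x^\dagger,y^\delta)$ *admissible* if $F$ is continuously Fréchet differentiable with $\|F'\|\le1$ on $\mathcal B_1$, and (2), (3), (5) hold with $y=F(x^\dagger)$.

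An *algorithm* knows $\eta,\nu,\varepsilon,\tau,\delta$ and $y^\delta$. It chooses points $x\in\mathcal B_1$ deterministically and adaptively, and asks either for $F(x)$ or for the whole operator $F'(x)$. All other operations are free. The total number of questions must be bounded over the admissible problems, but the bound may depend on $\delta$ in any way.

Let $K(\delta)$ be the least number of derivative evaluations with which an algorithm can return a point satisfying (4) for every admissible problem. Let $K_0(\delta)\le K(\delta)$ be the same number for exact data $y^\delta=y$, with the same tolerance $\tau\delta$. Throughout, $L=\log(1/\delta)$.

**Theorem 1.** *For every $0<\eta<1$ there are $\varepsilon_0,\tau_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$, $\tau\ge\tau_0$ and $0\le\nu\le\frac12$. Then, as $\delta\to0$, $K_0(\delta)$ is given by the following table.*

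| | $\nu=0$ | $0<\nu\le\frac12$ |
|---|---|---|
| $0<\eta<1/\sqrt2$ | $(2+o(1))\dfrac{L}{\log L}$ | $\dfrac{\log L}{\log(1+2\nu)}+O(1)$ |
| $\eta=1/\sqrt2$ | $(4+o(1))\dfrac{L}{\log L}$ | $\dfrac{\log L}{\log\frac{1+2\nu}{1+\nu}}+O(1)$ |
| $1/\sqrt2<\eta<1$ | $\Theta(L)$ | $\Theta(L)$ |

*The table also gives $K(\delta)$, except when $\eta=1/\sqrt2$ and $\nu>0$. In that case*
$$K_0(\delta)\le K(\delta)\le K_0(\delta)+\frac{\log L}{\log(3/2)}+O(1).$$

The threshold has a geometric origin. Up to a small defect, $F'(z)h$ and $F'(x)h$ both lie within the angle $\arcsin\eta$ of one long secant of $F$ in the direction $h$. They can become orthogonal once $2\arcsin\eta\ge\pi/2$.

For $\eta\le1/\sqrt2$ the upper bounds come from the following method, which does not use $\nu$. Put $\gamma=1-2\eta^2$, and let $\Gamma,\omega_0,\theta$ be absolute constants fixed in Section 2. Start from $z_0=0$ and write $r_k=\|F(z_k)-y^\delta\|$. If $r_k\le\tau\delta$, stop and set $k_\delta=k$. Otherwise *stage* $k$ evaluates one derivative $A=F'(z_k)$, sets

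$$N=\lceil(\Gamma r_k)^{-2}\rceil,\quad \alpha=\frac1N,\quad P=\sum_{j=0}^{N-1}(I-A^*A)^j,\quad G(x)=A^*(F(x)-y^\delta)+\alpha x, \tag{8}$$

and runs the frozen iteration

$$u_0=z_k,\qquad u_{n+1}=u_n-\omega_0(\gamma+\alpha)PG(u_n). \tag{9}$$

The point $z_{k+1}$ is the first $u_n$ with

$$\langle PG(u_n),G(u_n)\rangle^{1/2}\le\theta\gamma\|F(u_n)-y^\delta\|+\delta^3. \tag{10}$$

Thus (9) is a damped and frozen form of (6). The term $\alpha x$ is that of [1], [18], and the choice $\alpha\asymp r_k^2$ is familiar from [20].

For $\eta<1/\sqrt2$ the method evaluates $F$ only $O(L)$ times, and we show that every algorithm needs that order of evaluations in total. So for $\eta<1/\sqrt2$ and $\nu>0$, freezing saves exponentially many derivatives compared with any method that differentiates whenever it evaluates $F$.

Section 2 proves convergence of the method, and Section 3 gives its rates. Section 4 constructs the examples behind the lower bounds.

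## 2. CONVERGENCE ANALYSIS OF THE METHOD

The following is assumed in Sections 2 and 3.

**Assumption 1.** (i) $F$ is continuously Fréchet differentiable, and $\|F'\|\le1$ on $\mathcal B_1$.

(ii) Condition (3) holds with $\eta<1$.

(iii) Equation (1) has a solution with $\|x^\dagger\|\le\varepsilon\le1$, and (2) holds with $0<\delta\le\frac12$.

From (3) we have

$$(1-\eta)\|F(x')-F(x)\|\le\|F'(x)(x'-x)\|\le2\|F(x')-F(x)\|. \tag{11}$$

Unless stated otherwise, $c$ and $C$ denote positive absolute constants. Our first lemma derives from (3) a comparison of derivatives of the kind postulated in [2].

**Lemma 2.** *For $x,z\in\mathcal B_{1/2}$ and $h\in X$,*
$$\|F'(x)h\|\le\frac{12}{1-\eta}\big(\|F'(z)h\|+\|F(x)-F(z)\|\,\|h\|\big).$$

*Proof.* By homogeneity let $\|h\|=\frac12$, and put $D=\|F(x)-F(z)\|$. By (11),
$$\|F'(x)h\|\le2\|F(x+h)-F(z)\|+2D\le\frac{2}{1-\eta}\big(\|F'(z)h\|+2D\big)+2D.\qquad\square$$

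The next lemma is the main tool. Its quartic term survives at the threshold, where $\gamma=0$.

**Lemma 3.** *Let $\eta\le1/\sqrt2$, $z\in\mathcal B_{1/4}$, $A=F'(z)$, $R>0$ and*
$$U=\{x\in\mathcal B_{1/4}:\|A(x-z)\|\le R\}.$$
*For $x,x'\in U$, the differences $h=x-x'$ and $\Delta=F(x)-F(x')$ satisfy*

$$\|\Delta\|\le C(\|Ah\|+R\|h\|), \tag{12}$$

$$\langle\Delta,Ah\rangle\ge c\gamma\|Ah\|^2+c\,\frac{\|Ah\|^4}{R^2}-CR^2\|h\|^2. \tag{13}$$

*Proof.* Let $h\ne0$. For $0\le s\le1$ put $x(s)=x'+sh\in U$ and
$$a=Ah,\qquad b_s=F'(x(s))h,\qquad \phi_s=F(x(s))-F(z),\qquad \ell_s=A(x(s)-z).$$
Then $\|a\|\le2R$, $\|\ell_s\|\le R$, $\|\phi_s\|\le4R$ and $\Delta=\int_0^1b_s\,ds$. Lemma 2 gives $\|b_s\|\le C(\|a\|+R\|h\|)\le CR$, and (12) follows.

*Step 1: a common secant.* Put $\lambda_0=2\|h\|\le1$. For real $\lambda$ with $|\lambda|\ge\lambda_0$, the point $u=x(s)+h/\lambda$ lies in $\mathcal B_1$. Let $d=\lambda(F(u)-F(x(s)))$. Condition (3), with base points $x(s)$ and $z$, gives

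$$\|d-b_s\|^2\le\tfrac{1-\gamma}2\|d\|^2,\qquad \|d-a+\lambda(\phi_s-\ell_s)\|^2\le\tfrac12\|d+\lambda\phi_s\|^2. \tag{14}$$

Set
$$\zeta=d-a-b_s,\qquad \Lambda_s=\langle b_s,\phi_s-2\ell_s\rangle-\langle a,\phi_s\rangle.$$
We add the inequalities (14) and use the identity $\|d-a\|^2+\|d-b_s\|^2-\|d\|^2=\|\zeta\|^2-2\langle a,b_s\rangle$. This yields
$$2\langle a,b_s\rangle\ge\|\zeta\|^2+\tfrac\gamma2\|d\|^2+\lambda\Lambda_s+\lambda\langle\zeta,\phi_s-2\ell_s\rangle-\tfrac12\lambda^2\|\phi_s\|^2.$$
Since $\|\phi_s-2\ell_s\|\le6R$, we obtain

$$2\langle a,b_s\rangle\ge\tfrac12\|\zeta\|^2+\tfrac\gamma2\|d\|^2+\lambda\Lambda_s-26\lambda^2R^2. \tag{15}$$

*Step 2: two choices of $\lambda$.* Put $E_s=2\langle a,b_s\rangle+27\lambda_0^2R^2$. First take $\lambda$ with the sign of $\Lambda_s$ and with $|\lambda|=\max\{\lambda_0,|\Lambda_s|/(52R^2)\}$. Then (15) gives
$$E_s\ge\lambda_0^2R^2+\frac{\Lambda_s^2}{104R^2}.$$
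Next take $\lambda=\lambda_0$, and write $u_s,d_s,\zeta_s$ for the corresponding vectors. Then
$$\|\zeta_s\|^2+\gamma\|d_s\|^2\le2E_s+2\lambda_0|\Lambda_s|\le CE_s.$$
Let $E=\int_0^1E_s\,ds=2\langle a,\Delta\rangle+27\lambda_0^2R^2$. We have $E\le CR^2$ and

$$\lambda_0^2R^2+\int_0^1\Big(\|\zeta_s\|^2+\gamma\|d_s\|^2+\frac{\Lambda_s^2}{R^2}\Big)ds\le CE. \tag{16}$$

*Step 3: $\Lambda_s$ is almost affine.* By (11), $\|F'(u_s)h\|\le2\|d_s\|\le8\|b_s\|\le CR$. The derivative of $d_s$ in $s$ is $\lambda_0(F'(u_s)h-b_s)$, so $\|d_s-d_0\|\le C\lambda_0R$.

By (16), the function $b_s=d_s-a-\zeta_s$ is therefore within $C\sqrt E$ of a constant in $L^2(0,1;Y)$. Its mean is $\Delta$, so
$$\int_0^1\|b_s-\Delta\|^2ds\le CE,\qquad \|\phi_s-\phi_0-s\Delta\|\le C\sqrt E.$$
Hence $\Lambda_s$ is within $CR\sqrt E$, in $L^2(0,1)$, of the affine function
$$s\mapsto\langle\Delta,\phi_0+s\Delta-2\ell_0-2sa\rangle-\langle a,\phi_0+s\Delta\rangle.$$
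By (16) this function has norm at most $CR\sqrt E$. Its slope $\|\Delta\|^2-3\langle a,\Delta\rangle$ thus obeys a bound of the same form. Since $2\langle a,\Delta\rangle\le E\le CR\sqrt E$, we get $\|\Delta\|^2\le CR\sqrt E$.

*Step 4: conclusion.* By (14), $\|a\|\le2\|d_s\|+C\lambda_0R\le8\|b_s\|+C\lambda_0R$. Squaring and integrating gives
$$\gamma\|a\|^2\le CE,\qquad \|a\|^2\le C(\|\Delta\|^2+E)\le CR\sqrt E.$$
Therefore $\gamma\|a\|^2+\|a\|^4/R^2\le CE$, which is (13). $\square$

We now describe one stage, for any $\eta<1$. Let $\Gamma\ge64$, $\varepsilon\le1/(2\Gamma)$ and $\tau\ge2$. Write $z=z_k$, $r=r_k$, and suppose that

$$\tau\delta<r\le1/\Gamma,\qquad \|z-x^\dagger\|\le1/\Gamma. \tag{17}$$

This holds for $k=0$ unless the method stops at once, because $r_0\le\varepsilon+\delta$. It implies $\frac12\Gamma^2r^2\le\alpha\le\Gamma^2r^2$.

Introduce the dual norms $|h|=\langle P^{-1}h,h\rangle^{1/2}$ and $|g|_*=\langle Pg,g\rangle^{1/2}$. For $0\le t\le1$ we have $(t+\alpha)^{-1}\le\sum_{j<N}(1-t)^j\le\min\{N,1/t\}$. Therefore

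$$\max\{\|Ah\|,\sqrt\alpha\|h\|\}\le|h|\le\|Ah\|+\sqrt\alpha\|h\|. \tag{18}$$

Let $V=\{x:|x-x^\dagger|\le4r\}$, and define $U$ as in Lemma 3 with $R=8r$. From (11), (17) and (18) we get $|z-x^\dagger|\le2(r+\delta)+r\le4r$. For $x\in V$ we get $\|x\|\le8/\Gamma+\varepsilon\le\frac14$ and $\|A(x-z)\|\le8r$. Thus $z\in V\subset U$.

**Lemma 4.** *There are absolute constants $\Gamma\ge64$, $0<c_1\le\frac14$ and $C_1\ge1$ with the following property. If $\eta\le1/\sqrt2$ and (17) holds, then for $x,x'\in U$ and $h=x-x'$,*

$$\|F(x)-F(x')\|+|G(x)-G(x')|_*\le C_1|h|, \tag{19}$$

$$\langle G(x)-G(x'),h\rangle\ge\frac\alpha2\|h\|^2+c_1\Big(\gamma+\alpha+\frac{|h|^2}{r^2}\Big)|h|^2. \tag{20}$$

*Proof.* Estimate (19) follows from (12) and (18). Choose $\Gamma$ so large that the term $CR^2$ in (13) is at most $\alpha/4$. The left side of (20) is then at least
$$c\gamma\|Ah\|^2+c\|Ah\|^4/r^2+\tfrac34\alpha\|h\|^2.$$
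The quantity $\alpha\|h\|^2$ dominates fixed multiples of $\gamma\alpha\|h\|^2$, of $\alpha|h|^2$ and of $\alpha^2\|h\|^4/r^2$. Now (18) gives (20). $\square$

We fix this $\Gamma$ and set $\omega_0=c_1/C_1^2$ and $\theta=c_1/(4C_1)$. We also write $\kappa=\varepsilon+1/\tau$.

**Theorem 5.** *Let $\eta\le1/\sqrt2$ and $0<\beta\le\frac12$. If $\kappa$ is small enough, depending only on $\beta$, then the method (8)–(10) is well defined, (17) holds for $k<k_\delta$, and*
$$r_{k+1}\le\beta r_k,\qquad 0\le k<k_\delta.$$
*The number of evaluations of $F$ is bounded in terms of $\delta$ alone. If $\eta<1/\sqrt2$, it is at most $C_\eta L$.*

*Proof.* Assume (17). Put $\omega=\omega_0(\gamma+\alpha)\le\frac12$ and $Tx=x-\omega PG(x)$. We use the contraction argument of Zarantonello [22]. By Lemma 4, for $x,x'\in U$ and $h=x-x'$,
$$|Tx-Tx'|^2\le\Big(q^2-2c_1\omega\frac{|h|^2}{r^2}\Big)|h|^2,\qquad q^2=1-c_1\omega_0(\gamma+\alpha)^2.$$
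For small $\kappa$ we have $|G(x^\dagger)|_*\le\delta+\sqrt\alpha\,\varepsilon\le c_1r$. Hence, for $x\in V$,
$$|Tx-x^\dagger|\le|x-x^\dagger|-c_1\omega\frac{|x-x^\dagger|^3}{r^2}+c_1\omega r.$$
The right side is at most $|x-x^\dagger|$ if $|x-x^\dagger|\ge r$, and at most $2r$ otherwise. So $T$ maps $V$ into itself, and

$$|G(u_n)|_*=\omega^{-1}|u_{n+1}-u_n|\le q^n|G(z)|_*\le Cq^nr. \tag{21}$$

Since $\alpha\ge\delta^2$, the test (10) is met after a number of steps bounded in terms of $\delta$.

Let $e=z_{k+1}-x^\dagger$ and $\delta'=\|y^\delta-y\|+\delta^3\le2\delta$. By (19),

$$r_{k+1}\le C_1|e|+\|y^\delta-y\|. \tag{22}$$

From (10) and (22),
$$\langle G(z_{k+1})-G(x^\dagger),e\rangle\le\tfrac{c_1}4\gamma|e|^2+2\delta'|e|+\alpha|\langle x^\dagger,e\rangle|.$$
Together with (20), this gives

$$\gamma|e|^2+\frac{|e|^4}{r^2}+r^2\|e\|^2\le C\big(\delta'|e|+r^2|\langle x^\dagger,e\rangle|\big). \tag{23}$$

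As $|\langle x^\dagger,e\rangle|\le C\varepsilon|e|/r$, we obtain $|e|\le C\kappa^{1/3}r$. For small $\kappa$ it follows that $r_{k+1}\le\beta r$ and $\|e\|\le1/\Gamma$. This closes the induction and shows that $k_\delta\le CL$.

Now let $\gamma>0$, so that $q\le q_\eta<1$. Let $n\ge1$ be the number of steps in stage $k$. The test (10) fails at $u_{n-1}$, and $|u_n-u_{n-1}|\le|G(u_{n-1})|_*$. Hence (19) and (21) give
$$r_{k+1}+\delta^3\le C_\eta q_\eta^{\,n-1}r_k.$$
The product of the numbers $(r_{k+1}+\delta^3)/r_k$ over all stages is at least $\delta^3$. Taking logarithms bounds the total number of steps by $C_\eta L$. $\square$

Above the threshold we use a new derivative in every step.

**Theorem 6.** *Let $\eta<1$, and let $\kappa$ be small enough, depending on $\eta$. Then a point satisfying (4) can be found with at most $C_\eta L$ evaluations of $F$ and $F'$.*

*Proof.* Constants in this proof depend on $\eta$. Keep $A$, $\alpha$ and $P$ from (8), but iterate
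$$u_{n+1}=u_n-\omega P\widetilde G(u_n),\qquad \widetilde G(x)=F'(x)^*(F(x)-y^\delta)+\alpha x.$$
Assume (17), let $x\in V$ and put $e=x-x^\dagger$. Then $\|F(x)-F(z)\|\le Cr$. Lemma 2, applied in both directions, and (11) give
$$\|F'(x)h\|\le C|h|\quad(h\in X),\qquad |e|^2\le C\big(\|F(x)-y\|^2+\alpha\|e\|^2\big).$$
By (3), $\langle F(x)-y,F'(x)e\rangle\ge(1-\eta)\|F(x)-y\|^2$. Consequently
$$\langle\widetilde G(x),e\rangle\ge c|e|^2-C\kappa r|e|,\qquad |\widetilde G(x)|_*\le C(|e|+\kappa r).$$
For a small fixed $\omega$ we obtain
$$|u_{n+1}-x^\dagger|^2\le(1-c\omega)|u_n-x^\dagger|^2+C\omega\kappa^2r^2.$$
If $\kappa$ is small, the iterates stay in $V$ and $|u_n-x^\dagger|^2\le(16(1-c\omega)^n+C\kappa^2)r^2$. After a fixed number of steps the residual is at most $r/2$ and the error is at most $1/\Gamma$. We start the next stage there. At most $CL$ stages are needed. $\square$

## 3. CONVERGENCE RATES

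The method (8)–(10) evaluates exactly $k_\delta$ derivatives. We estimate this number first, and the error afterwards. By the interpolation inequality [8], the source condition (5) implies

$$|\langle x^\dagger,e\rangle|\le\|w\|\,\|Be\|^{2\nu}\|e\|^{1-2\nu},\qquad e\in X. \tag{24}$$

**Theorem 7.** *Under the hypotheses of Theorem 5, let (5) hold with $0<\nu\le\frac12$. Put*
$$p=1+2\nu\quad\text{if }\eta<1/\sqrt2,\qquad p=\frac{1+2\nu}{1+\nu}\quad\text{if }\eta=1/\sqrt2.$$
*If $\eta<1/\sqrt2$ or $y^\delta=y$, then $k_\delta\le\log L/\log p+O(1)$. In the remaining case,*
$$k_\delta\le\frac{\log L}{\log p}+\frac{\log L}{\log(3/2)}+O(1).$$
*The terms $O(1)$ depend only on $\eta$ and $\nu$.*

*Proof.* Constants may now depend on $\eta$ and $\nu$. With $e=z_{k+1}-x^\dagger$, (11) and (19) give $\|Be\|\le2C_1|e|$. Insert (24) into (23) and absorb $\|e\|$ by Young's inequality. This gives
$$\gamma|e|^2+\frac{|e|^4}{r_k^2}\le C\delta'|e|+Cr_k^2|e|^{4\nu/(1+2\nu)}.$$
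If $\gamma>0$, the first term on the left yields $|e|\le C\max\{\delta,r_k^p\}$. If $\gamma=0$, the second yields $|e|\le C\max\{(\delta'r_k^2)^{1/3},r_k^p\}$.

For exact data $\delta'=\delta^3$. So if $\gamma>0$ or $y^\delta=y$, then (22) gives
$$r_{k+1}\le C\max\{\delta,r_k^p\}$$
with $C\ge1$. The residual is at least halved in each stage, so after $O(1)$ stages the number $-\log(C^{1/(p-1)}r_k)$ exceeds $1$. While $r_k^p\ge\delta$, each stage multiplies this number by at least $p$, and before termination it is at most $L$. Thus $r_k\le C\delta$ after $\log L/\log p+O(1)$ stages. Then $O(1)$ further stages give (4).

In the remaining case, $r_{k+1}\le C\max\{(\delta r_k^2)^{1/3},r_k^p\}$. By the same argument, the second entry is the larger one for at most $\log L/\log p+O(1)$ initial stages. From then on
$$\log(r_{k+1}/\delta)\le\tfrac23\log(r_k/\delta)+C,$$
and $\log L/\log(3/2)+O(1)$ more stages suffice. $\square$

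**Theorem 8.** *Let $\eta\le1/\sqrt2$ and let $\kappa$ be small enough. Without any source condition,*
$$k_\delta\le(j+o(1))\frac{L}{\log L},$$
*where $j=2$ if $\eta<1/\sqrt2$ and $j=4$ if $\eta=1/\sqrt2$. The term $o(1)$ depends only on $\eta$ and $\delta$.*

*Proof.* Put $q_k=r_{k+1}/r_k\le\beta$. Let $k+4<k_\delta$, and use the notation of stage $k$. By (11) and (17), both $z_{k+1}$ and $z_{k+4}$ lie in $U$. Let $h=z_{k+4}-z_{k+1}$. By (19), $r_{k+1}\le2C_1|h|$.

Put $D_k=\|z_{k+4}\|^2-\|z_{k+1}\|^2$, so that $2\langle z_{k+4},h\rangle=\|h\|^2+D_k$. Using (10) and $\delta^3\le r_{k+4}$, we get
$$\langle G(z_{k+4})-G(z_{k+1}),h\rangle\le2r_{k+4}|h|+\tfrac{c_1}2\gamma|h|^2+\tfrac\alpha2\big(\|h\|^2+D_k\big).$$
Compare this with (20) and divide by $\alpha/2$. With $t=|h|/r_k\ge cq_k$, the result is
$$c(\gamma t^2+t^4)\le Ct\,q_kq_{k+1}q_{k+2}q_{k+3}+D_k.$$
We apply Young's inequality and the bound $(q_k\cdots q_{k+3})^{4/3}\le\beta\sum_{i=0}^3q_{k+i}^4$. This gives
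$$c(\gamma q_k^2+q_k^4)\le C\beta\sum_{i=0}^3q_{k+i}^4+D_k.$$
The sum of the $D_k$ telescopes and is at most $3$. Take for $\beta$ a sufficiently small absolute constant and sum over $k$. The last four stages contribute a bounded amount, so
$$\sum_{k<k_\delta}(\gamma q_k^2+q_k^4)\le C.$$
Let $m=k_\delta-1\ge1$. The inequality between the arithmetic and geometric means gives
$$\delta\le r_m\le q_0\cdots q_{m-1}\le(C_\eta/m)^{m/j}.$$
Thus $m\log(m/C_\eta)\le jL$, and the claim follows. $\square$

One more derivative turns any point satisfying (4) into an order-optimal approximation. The step is the classical residual method, applied to the linearized equation.

**Theorem 9.** *Let $\eta<1$ and let $z\in\mathcal B_1$ satisfy (4). Let $x^\delta$ be the element of least norm in*
$$\{x\in X:\|F'(z)(x-z)\|\le2(\tau+1)\delta\}.$$
*If (5) holds with $0<\nu\le\frac12$, then*
$$\|x^\delta-x^\dagger\|\le C_{\eta,\tau}\|w\|^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}.$$
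*If only $x^\dagger\perp\ker B$, then $x^\delta\to x^\dagger$ as $\delta\to0$.*

*Proof.* The set is closed and convex, and it contains $x^\dagger$ by (11). Hence $\|x^\delta\|\le\|x^\dagger\|$, and $e=x^\delta-x^\dagger$ satisfies $\|e\|^2\le2|\langle x^\dagger,e\rangle|$. Two further applications of (11) give $\|Be\|\le C_{\eta,\tau}\delta$. The rate follows from (24).

If $x^\dagger\perp\ker B$, then $x^\dagger$ lies in the closure of the range of $B^*$. Since $e$ is bounded and $Be\to0$, we get $\langle x^\dagger,e\rangle\to0$. $\square$

## 4. EXAMPLES AND LOWER BOUNDS

We use the resisting oracle of Nemirovsky and Yudin [17], with a chain structure like that of [5]. In our chains an evaluation of $F'$ reveals one new direction, while evaluations of $F$ reveal none.

Let $0<\varepsilon\le1$ and fix $m$. Write $X=X_1\oplus\dots\oplus X_m$ with orthogonal infinite-dimensional summands and projections $\Pi_k$. Identify $Y$ with $X\oplus\mathbb R^m$, and let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$. For unit vectors $v_k\in X_k$ put $t_k=t_k(x)=\langle x,v_k\rangle$.

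A *chain with gap $y_m>0$* is a family of admissible problems, indexed by $v=(v_1,\dots,v_m)$, with exact data $y$ independent of $v$ and with the following properties.

(C1) If $t_j=\dots=t_m=0$ at $x$ for some $j\le m$, then $F(x)$ is determined by $x,v_1,\dots,v_{j-1}$, and $F'(x)$ by $x,v_1,\dots,v_j$.

(C2) If $t_m=0$ at $x$, then $\|F(x)-y\|\ge y_m$.

**Lemma 10.** *Suppose there is a chain with gap $y_m$. Then every algorithm with at most $m-1$ derivative evaluations returns, for some member of the chain, a point whose residual and error are both at least $y_m$. In particular, $y_m>\tau\delta$ implies $K_0(\delta)\ge m$.*

*Proof.* We choose $v$ while the algorithm runs. After $j-1$ derivative evaluations, $v_1,\dots,v_{j-1}$ have been fixed. A question about $F(x)$ is answered by the value in (C1). At the $j$th question about a derivative, we choose $v_j\in X_j$ orthogonal to all points queried so far, including the current one, and answer by (C1).

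At any time the remaining vectors can be chosen orthogonal to all queried points. All answers are then correct for a member of the chain. Hence the algorithm stops within its budget, and $v_m$ has not yet been fixed.

We choose the remaining vectors orthogonal to the output as well. Then (C2) bounds the residual from below, and $\|F'\|\le1$ gives the same bound for the error. $\square$

For $\eta\le1/\sqrt2$ we use the weights

$$w_k=\varepsilon2^{-k-1}\quad(\nu>0),\qquad w_k=\frac{\varepsilon}{2\sqrt m}\quad(\nu=0). \tag{25}$$

They satisfy $\sum w_k^2\le\varepsilon^2/4$.

**Example 11** (below the threshold). Put $b=\eta/3$, $F_0=1$ and
$$F_k(x)=b^kt_1t_2\cdots t_k,\qquad F(x)=\sum_{k=1}^mF_k(x)f_k.$$
For $x,x+h\in\mathcal B_1$ put $h_k=\langle h,v_k\rangle$, $\Delta_k=F_k(x+h)-F_k(x)$ and $R_k=\Delta_k-F_k'(x)h$. From $F_k=bt_kF_{k-1}$ we get

$$F_k'(x)h=bt_kF_{k-1}'(x)h+bF_{k-1}(x)h_k,\qquad R_k=bt_kR_{k-1}+bh_k\Delta_{k-1}. \tag{26}$$

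Hence $\|F'\|\le b/(1-b)\le1$ and $\|(R_k)\|\le\frac{2b}{1-b}\|(\Delta_k)\|\le\eta\|(\Delta_k)\|$. So (3) holds.

For $m\ge2$, condition (7) fails on every ball about $0$, for every constant below $1$. Indeed $F'(0)v_2=0$, while $F$ varies in the direction $v_2$ wherever $t_1\ne0$.

Starting from $y_0=1$, define
$$\sigma_k=by_{k-1},\qquad a_k=\sigma_k^{2\nu}w_k,\qquad y_k=\sigma_ka_k,\qquad x^\dagger=\sum a_kv_k.$$
Then $F(x^\dagger)=\sum y_kf_k$ does not depend on $v$.

Condition (5) is clear for $\nu=0$. For $\nu>0$ let $D=\sum\sigma_k\langle\cdot,v_k\rangle v_k$. By (26), $\|Dh\|\le2\|Bh\|$. The Löwner–Heinz inequality states that $0\le S\le T$ implies $S^s\le T^s$ for $0<s\le1$. With $s=2\nu$ it gives $\|D^{2\nu}h\|\le2\|(B^*B)^\nu h\|$. Thus
$$|\langle x^\dagger,h\rangle|\le\varepsilon\|(B^*B)^\nu h\|,\qquad h\in X,$$
and (5) follows from the Riesz representation theorem.

If $t_j=\dots=t_m=0$, then $F_k=0$ for $k\ge j$ and $F_k'=0$ for $k>j$. So we have a chain with gap $y_m$. The recursion $y_k=(by_{k-1})^{1+2\nu}w_k$ gives, with $C$ independent of $m$,

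$$\log\frac1{y_m}\le C(1+2\nu)^m\quad(\nu>0),\qquad \log\frac1{y_m}\le\frac m2\log m+Cm\quad(\nu=0). \tag{27}$$

**Example 12** (at and above the threshold). Let $g(\xi)=\sin^2(\pi\xi/2)$, so that $|g'|=\pi\sqrt{g(1-g)}$. Let $\psi$ be the odd $C^1$ function with
$$\psi'(\xi)=\begin{cases}1,&|\xi|\le1,\\ 1-\frac14\log|\xi|,&1\le|\xi|\le e^4,\\ 0,&|\xi|\ge e^4.\end{cases}$$
It is bounded. Given $0<a_k\le1$ and $0<\sigma_k\le\frac13$, put
$$y_k=\sigma_ka_k,\qquad \xi_k=t_k/a_k,\qquad \xi_0=1,\qquad g_k=g(\xi_{k-1}),$$
and define

$$F(x)=\sum_{k=1}^m\Big[\sigma_k\Pi_kx-y_kg_k\psi(\xi_k)\,v_k+y_k\big(\xi_k-(1-g_k)\psi(\xi_k)\big)f_k\Big]. \tag{28}$$

As $\xi_{k-1}$ moves from $0$ to $1$, the response of the $k$th term to $v_k$ near $\xi_k=0$ turns through a right angle, from $\sigma_kv_k$ to $\sigma_kf_k$.

At $x^\dagger=\sum a_kv_k$ we have $F(x^\dagger)=\sum y_kf_k$ and $B^*B=\sum\sigma_k^2\Pi_k$. So (5) holds if $\sum a_k^2\sigma_k^{-4\nu}\le\varepsilon^2$.

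If $t_j=\dots=t_m=0$, the $k$th term of (28) equals $\sigma_k\Pi_kx$ for $k\ge j$, and its derivative is $\sigma_k\Pi_k$ for $k>j$. Hence (C1) and (C2) hold. It remains to verify the cone condition.

**Lemma 13.** *There is an absolute constant $0<c_*\le\frac12$ such that the operator (28) satisfies $\|F'\|\le1$ and (3) in each of the following cases.*

(i) *$\eta=1/\sqrt2$, and $a_k\le a_{k-1}$ and $y_k^2\le c_*a_ky_{k-1}^2$ for $2\le k\le m$.*

(ii) *$1/\sqrt2<\eta<1$, and $y_k\le c_*(2\eta^2-1)y_{k-1}$ for $2\le k\le m$.*

*Proof.* In the plane with basis $(v_k,f_k)$, the component of $F$ is $y_k\Phi_k$, where
$$\Phi_k=\xi_k\mathbf d-\psi(\xi_k)\mathbf n,\qquad \mathbf d=(1,1),\qquad \mathbf n=(g_k,1-g_k).$$
The component of $F$ orthogonal to all these planes is linear.

With the $g_k$ held fixed, the derivative of $F$ has norm at most $\sqrt2/3$. Differentiating the $g_k$ adds an operator of norm at most $C\max_ky_k/a_{k-1}\le C\sqrt{c_*}$. So $\|F'\|\le1$ for small $c_*$.

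Fix $x,x'\in\mathcal B_1$, and evaluate $\xi_k$, $g_k$ and $\mathbf n$ at $x$. Let $H_k$ be the increment of $\xi_k$ from $x$ to $x'$, so that $H_0=0$ and $|H_k|\le2/a_k$. Let $\Delta_k$ and $R_k$ be the increment and the first-order Taylor remainder of $\Phi_k$. With $\vartheta=2\eta^2-1\in[0,1)$, it suffices to prove
$$\sum_ky_k^2W_k\ge0,\qquad W_k=(1+\vartheta)\|\Delta_k\|^2-2\|R_k\|^2.$$

*Step 1: one block.* Let $s=\psi'(\xi_k)$, and let $\bar s$ be the mean of $\psi'$ over the interval $J$ with endpoints $\xi_k$ and $\xi_k+H_k$. If $H_k=0$, put $\bar s=s$.

Let $T=\max_J|\xi|$. Then $s\ge\psi'(T)$, and $\psi'(\xi)-\psi'(T)\le\frac14\log(T/|\xi|)$ on $J$. The mean of $\log(T/|\xi|)$ over $J$ is at most $1$ if $0\notin J$, and at most $2$ otherwise. Hence $\bar s-s\le\frac12$.

Put $Q=1+(1-\bar s)^2-2(s-\bar s)^2$. If $s-\bar s\le\frac12$, then $Q\ge\frac12$. Otherwise $Q\ge1-(1-\bar s)^2\ge\bar s$ and $s>\frac12$. In that case $\psi'\ge\frac14$ within distance $1$ of $\xi_k$, so $\bar s\ge\frac14\min\{1,1/|H_k|\}$. In both cases
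$$Q\ge\tfrac12\bar s,\qquad Q\ge\tfrac14\min\{1,1/|H_k|\}.$$

Let $\chi=g_k(1-g_k)\le\frac14$, so that $\|\mathbf n\|^2=1-2\chi\ge\frac12$. A direct computation gives
$$\|\mathbf d-\bar s\mathbf n\|^2=\|\mathbf n\|^2\big(1+(1-\bar s)^2\big)+4\chi(1-\bar s)\ge\tfrac12.$$
Therefore

$$S:=\|\mathbf d-\bar s\mathbf n\|^2-2(s-\bar s)^2\|\mathbf n\|^2=\|\mathbf n\|^2Q+4\chi(1-\bar s)\ge c\Big(\chi+\min\Big\{1,\frac1{|H_k|}\Big\}\Big). \tag{29}$$

*Step 2: the coupling.* Put $Z=\min\{1,|H_{k-1}|\}+\sqrt\chi\,|H_{k-1}|$. Since $\psi$ is bounded and $|g'(\xi_{k-1})|=\pi\sqrt\chi$,
$$\|\Delta_k-H_k(\mathbf d-\bar s\mathbf n)\|\le CZ,\qquad \|R_k-H_k(s-\bar s)\mathbf n\|\le CZ.$$
As $Z\le2|H_{k-1}|$, it follows that

$$W_k\ge\big(S+\tfrac\vartheta2\big)H_k^2-C|H_k|Z-CH_{k-1}^2. \tag{30}$$

In case (ii), (30) gives $W_k\ge\frac\vartheta4H_k^2-\frac C\vartheta H_{k-1}^2$. Since $y_k\le c_*\vartheta y_{k-1}$, the sum $\sum y_k^2W_k$ is nonnegative for small $c_*$.

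In case (i), put $M_k=\min\{H_k^2,|H_k|\}$. Then $M_k\ge\frac12a_kH_k^2$ and $M_k\ge\min\{1,H_k^2\}$. By (29), $SH_k^2\ge c(M_k+\chi H_k^2)$. Young's inequality, applied to each of the two terms of $|H_k|Z$, turns (30) into
$$W_k\ge cM_k-\frac C{a_k}\min\{1,H_{k-1}^2\}-CH_{k-1}^2\ge cM_k-\frac{C}{a_k}M_{k-1}.$$
The last step uses $a_k\le a_{k-1}$. Since $y_k^2/a_k\le c_*y_{k-1}^2$ and $M_0=0$, the sum $\sum y_k^2W_k$ is again nonnegative for small $c_*$. $\square$

*Proof of Theorem 1.* The upper bounds are Theorems 5–8. For the lower bounds we apply Lemma 10 with $m$ as large as the condition $y_m>\tau\delta$ permits. Constants below are independent of $m$.

For $\eta<1/\sqrt2$, estimate (27) gives the first row.

For $\eta=1/\sqrt2$, use Example 12 with $\sigma_1=\frac13$, $a_k=\sigma_k^{2\nu}w_k$ and the weights (25).

If $\nu>0$, let $p=(1+2\nu)/(1+\nu)$ and $\sigma_k=c_*w_{k-1}\sigma_{k-1}^p$. Then $a_k$ decreases and
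$$\frac{y_k^2}{a_k}=\sigma_k^{2+2\nu}w_k\le c_*w_{k-1}^2\sigma_{k-1}^{2+4\nu}=c_*y_{k-1}^2.$$
So Lemma 13(i) applies, and $\log(1/y_m)\le Cp^m$.

If $\nu=0$, let $\sigma_k=\sqrt{c_*w_k}\,\sigma_{k-1}$. Lemma 13(i) applies again, and $\log(1/y_m)\le\frac m4\log m+Cm$. This gives the second row.

For $\eta>1/\sqrt2$, take $\sigma_k=\frac13$ and $a_k=\frac\varepsilon3q^k$ with $q=c_*(2\eta^2-1)$. Condition (5) holds, Lemma 13(ii) applies, and $\log(1/y_m)\le Cm$. This gives the third row. $\square$

**Remark 14.** The lower bounds for $\nu>0$ do not depend on the stopping rule. By Lemma 10 they hold for every algorithm that guarantees an error $O(\delta^\mu)$ with some $\mu>0$, since this only replaces $L$ by $\mu L+O(1)$. In the last example $B^*B=\frac19I$. So above the threshold, order $L$ derivatives are needed even for well-posed problems.

Finally, the total number of evaluations in Theorem 5 has the best possible order when $\eta<1/\sqrt2$.

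**Theorem 15.** *Fix $0<\eta<1$, $0\le\nu\le\frac12$, $0<\varepsilon\le1$ and $\tau>0$. There is $c>0$ such that, for small $\delta$, every algorithm that guarantees (4) needs at least $cL$ evaluations of $F$ and $F'$ together in the worst case.*

*Proof.* Let $q=\eta/5$ and $a_k=\frac\varepsilon2q^k$. With $g_k$ as in Example 12, put
$$F(x)=\tfrac12\Big(x-\sum_{k=1}^ma_kg_kv_k\Big),\qquad x^\dagger=\sum a_kv_k,\qquad y=0.$$
Then $\|2F'(x)-I\|\le\pi q/2$. So $\|F'\|\le1$, and (3) holds because $\pi q/(1-\pi q/2)\le\eta$. Also $B^*B=\frac14I$, which gives (5).

If $t_j=\dots=t_m=0$, both $F(x)$ and $F'(x)$ are determined by $x,v_1,\dots,v_j$. If $t_m=0$, then $\|F(x)\|\ge\frac14\|x-x^\dagger\|\ge a_m/4$.

Repeat the proof of Lemma 10, fixing one new vector at every question. Fewer than $m$ questions leave a residual of at least $a_m/4$. This exceeds $\tau\delta$ for some $m\ge cL$. $\square$

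## 5. CONCLUSION

Under the classical tangential cone condition, no fixed number of derivative evaluations suffices in the worst case for deterministic algorithms. For $\eta<1/\sqrt2$, a small Hölder source and large $\tau$, a doubly logarithmic number does suffice. The iteration (8)–(10) then attains the minimum up to an additive constant, its total number of evaluations has optimal order, and one more derivative gives the optimal error rate. For $\eta>1/\sqrt2$, freezing can save at most a constant factor in the worst case.

One constant is left undetermined. For $\eta=1/\sqrt2$, $\nu>0$ and noisy data, we have the order $\log\log(1/\delta)$ but only upper and lower bounds for its coefficient. We have not treated randomized algorithms or the cost of the linear algebra within a stage.
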